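# Bits versus Reads: The Optimal Sparse-to-Dense Gap for a Given Index Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention scans a compact index of the keys and then reads a few entries of the key-value (KV) cache. We determine how small its worst-case error can be with $b$ index bits per key and $k$ reads. Let $R$ bound the scaled product of query and key norms, let $d$ be the dimension, and put $\Gamma=\exp\big(R^2/(4b\ln2)\big)$. For $R\ll b\ll\min\{R^2,d\}$, the minimax mean-squared error is, up to a factor $\Gamma^{o(1)}$,

$$
1\ \ \text{for }k\le\Gamma,\qquad \exp\Big(-\frac{\ln^2(k/\Gamma)}{4\ln\Gamma}\Big)\ \ \text{for }\Gamma\le k\le\Gamma^3,\qquad \frac{\Gamma^2}{k}\ \ \text{for }k\ge\Gamma^3 .
$$

Stratified Sparse Attention (SSA) attains this curve at every context length when its proxy is a training-free random code. The matching lower bound holds at every budget, for all per-key codes and all adaptive decoders. It also holds for arbitrary indexes fitted to the cache, when reads are non-adaptive and $k\le\Gamma^3$, or fully adaptive and $k=o(b/\ln(b\Gamma))$. At any budget, fitting the index saves a non-adaptive method at most a factor $2+o(1)$ in bits. Finally, a rejection variant gives a user-specified guarantee over a whole generation, with no assumption on proxy quality.

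## 1 Introduction

Long-context decoding is limited by memory traffic. Methods such as Quest [2], PQCache [3] and vAttention [5] reduce it by using a small index to decide which tokens to fetch. Joshi et al. [1] introduced SSA, which keeps the tokens with the highest proxy scores and importance-samples the others. With 16 bytes of index per key, it closes much of the gap to dense attention.

The existing theory does not say how much of the remaining gap is avoidable. The bound in [1] depends on the largest ratio between a true and a proposed attention probability. The decoder cannot observe this ratio, and the bound does not relate it to the size of the index. A better quantizer, a better sampler or several rounds of reading might each give a large improvement. This leads to the question: *what is the smallest sparse-to-dense gap that any method can achieve with $b$ bits per key and $k$ reads?*

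We answer it by optimizing over the index, the reads and the estimator together. Our contributions are as follows.

**I. The Optimal Error Curve:** We find the minimax error, including the constants in the exponents, and show that the SSA sampler attains it (Theorems 1 and 2). In particular, the error starts to vanish at $b=(1+o(1))R^2/(4\ln2\,\ln k)$.

**II. Limits on Fitted Indexes and Adaptive Reads:** In the ranges stated above, the lower bound allows the index to be any function of the entire key matrix. The proof combines a curvature inequality for correlated Gaussian vectors with a bound on how many keys a few reads can help to decode.

**III. Verified Generation:** Joshi et al. leave user-controlled guarantees as future work. We give one that remains valid when later keys and queries depend on earlier outputs (Theorem 4).

## 2 Related Work

Three lines of work are closest to ours.

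**Guarantees for sparse attention:** MagicPIG [4], vAttention [5] and SSA [1] estimate attention by inverse-probability weighting. Li [6] certifies each output using a scan of four bits per key coordinate. That paper also proves that $\Theta(\varepsilon^{-2}\log(1/\delta))$ reads are necessary and sufficient when all keys are known. Zharkov et al. [7] study retrieval through an inner-product search oracle. These results do not optimize over indexes of a given size.

**KV compression:** Attention coresets [8] and minimax compression bounds [9] concern summaries that replace the cache. Bhandari et al. [10] choose the precision of each read according to the query. In our setting the exact cache remains available, and the index decides which entries to fetch.

**Correlation under information constraints:** Our code averages the max-of-Gaussians estimator of Hadar and Shayevitz [11] over sections, as in sparse regression codes [14]. Hadar, Liu, Polyanskiy and Shayevitz [12] proved that this estimator has asymptotically optimal squared error. Attention also depends on rare errors, so we need tail bounds. Lemma 3 supplies them. It is related to the inequality of Chakrabarti and Regev [13] and uses the common-component shift from [12]. Storage rates for identification in random databases were studied in [15, 16], and sample-size thresholds for importance sampling in [17]. Our treatment of fitted indexes is in the spirit of presampling [18] and prediction from partial information [19]. The idea that exact sampling hides a data structure's randomness appears in [20].

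## 3 Background and Motivation

### 3.1 Sparse Attention

The keys $\mathbf k_1,\dots,\mathbf k_N$ and values $\mathbf v_1,\dots,\mathbf v_N$ lie in the unit ball of $\mathbb R^d$. We absorb the key scale and the factor $1/\sqrt d$ into the query, and assume $\|\mathbf q\|\le R$. Dense attention is

$$
s_i=\langle\mathbf q,\mathbf k_i\rangle,\qquad a_i=\frac{e^{s_i}}{\sum_je^{s_j}},\qquad \mathbf o=\sum_ia_i\mathbf v_i .
$$

**Schemes:** A *$(b,k)$-scheme* first maps the keys to an index of $Nb$ bits. Its decoder then receives the index and $\mathbf q$, reads at most $k$ pairs $(\mathbf k_i,\mathbf v_i)$, and returns $\hat{\mathbf o}$. Each read may depend on the earlier ones. Computation and shared randomness are free, and all maps are measurable. A pretrained codebook is also free, while one fitted to the current cache counts as part of the index.

The *error* of a scheme is the supremum of $\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2$ over all $N$, caches and queries. The expectation is over the scheme's randomness.

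**Classes of schemes:** An index is *tokenwise* if it stores $b$ bits for each $i$, computed from $i$, $\mathbf k_i$ and the shared randomness. A decoder is *$\ell$-adaptive* if it makes at most $\ell$ reads and then chooses all remaining reads in one batch. It is *non-adaptive* if $\ell=0$.

### 3.2 Stratified Sampling

We recall the SSA sampler [1]. If $k\ge N$, it reads everything. Otherwise, given proxy scores $\tilde s_i$ with softmax $\tilde a_i$, it finds $\lambda$ such that $\sum_i\min\{1,\lambda\tilde a_i\}=k$.

The heavy set $\mathcal H=\{i:\lambda\tilde a_i\ge1\}$ is always read. From the residual set $\mathcal R=[N]\setminus\mathcal H$, the sampler makes $m=k-|\mathcal H|$ independent draws with probabilities $p_i=\lambda\tilde a_i/m$. Let $Z_i$ indicate that token $i$ is read. Then $\pi_i=\mathbb EZ_i$ equals $1$ on $\mathcal H$ and $1-(1-p_i)^m$ on $\mathcal R$. The output is

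$$
\hat{\mathbf o}=\frac{\sum_i(Z_i/\pi_i)e^{s_i}\mathbf v_i}{\sum_i(Z_i/\pi_i)e^{s_i}} .
$$

## 4 Introducing Coded SSA

Coded SSA uses the same sampler, with a proxy whose error is controlled on every input.

### 4.1 Final Algorithm

Divide the code into $L=\lfloor b/c\rfloor$ sections of $c$ bits, where $1\le c\le b$. Let $\mu_c$ be the expected maximum of $2^c$ independent standard normal variables. Append one coordinate to each key to obtain a unit vector $\bar{\mathbf k}_i$, and let $\bar{\mathbf q}=(\mathbf q,0)$.

**Algorithm 1 (Coded SSA).** The shared randomness supplies independent vectors $\mathbf g_{i,l,j}\sim\mathcal N(0,I_{d+1})$ for each token $i$, section $l\in[L]$ and $j\in[2^c]$.

(i) **Encoding:** For each section, store $j_{i,l}=\arg\max_j\langle\mathbf g_{i,l,j},\bar{\mathbf k}_i\rangle$.

(ii) **Proxy scoring:** Set $\tilde s_i=\frac1{L\mu_c}\sum_l\langle\mathbf g_{i,l,j_{i,l}},\bar{\mathbf q}\rangle$.

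(iii) **Sampling and correction:** Run the sampler of Section 3.2 with budget $k$.

This scheme is tokenwise and non-adaptive.

### 4.2 Theoretical Insights

Define

$$
\beta=b\ln2,\qquad G=\frac{R^2}{4\beta},\qquad\Gamma=e^G,\qquad\Gamma_c=\exp\Big(\frac{R^2}{2L\mu_c^2}\Big),
$$

and

$$
\mathcal E(\Gamma,k)=\min_{0\le\theta\le1}\frac{\Gamma^{\theta+\theta^2}}{k^\theta}=
\begin{cases}
1,&k\le\Gamma,\\
\exp\big(-(\ln k-G)^2/(4G)\big),&\Gamma\le k\le\Gamma^3,\\
\Gamma^2/k,&k\ge\Gamma^3.
\end{cases}
$$

Two lemmas give the upper bound. All proofs are in the Appendix.

**Lemma 1.** *For fixed keys and query, the errors $\xi_i=\tilde s_i-s_i$ are independent, and $\mathbb Ee^{x\xi_i}\le\Gamma_c^{\,x^2}$ for all real $x$.*

The next lemma replaces the maximum ratio in the analysis of [1] by a truncated average.

**Lemma 2.** *For any fixed finite proxy scores, SSA satisfies*

$$
\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le16\sum_ia_i\min\Big\{1,\frac{a_i}{k\tilde a_i}\Big\}.
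$$

**Theorem 1 (Upper bound).** *For all $d,R,b,c,k$, Coded SSA has error at most $32\,\mathcal E(\Gamma_c,k)$.*

For the lower bounds, we consider sequences of parameters with

$$
R/b\to0,\qquad b/R^2\to0,\qquad b/d\to0. \tag{1}
$$

Thus $G\to\infty$ and $G=o(b)$. The budget $k\ge1$ may vary arbitrarily.

As $c\to\infty$, we have $\mu_c^2\sim2c\ln2$. Letting $c$ grow slowly gives $\Gamma_c=\Gamma^{1+o(1)}$, so Coded SSA has error at most $\Gamma^{o(1)}\mathcal E(\Gamma,k)$. Our main result is the converse.

**Theorem 2 (Matching lower bound).** *Assume (1), and consider $(b,k)$-schemes of either of the following kinds.*

*(a) The index is tokenwise. The decoder and the budget are unrestricted.*

*(b) The index is unrestricted. The decoder is $\ell$-adaptive and $k\le\ell\,\Gamma^3$, for an integer $\ell\ge1$ with $\ell(G+\ln b)=o(b)$.*

*Every such scheme has error at least $\Gamma^{-o(1)}\mathcal E(\Gamma,k)$. If $k\le\Gamma^{1-\eta}$ for a fixed $\eta>0$, its error is bounded away from zero.*

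Taking $\ell=1$ in (b) covers every non-adaptive scheme with $k\le\Gamma^3$. Taking $\ell=k$ covers **every** scheme with $k(G+\ln b)=o(b)$. This last range includes all three branches of the curve when, for example, $\Gamma\le b^{1/4}$.

**Corollary 1 (Bits required).** *Let $k\to\infty$, $\ln k=o(R)$ and $d=\omega(R^2/\ln k)$. Let $\varepsilon\to0$ with $\varepsilon=k^{-o(1)}$. The least number of bits per key that permits error $\varepsilon^2$ is*

$$
(1+o(1))\,\frac{R^2}{4\ln2\,\ln k}.
$$

*This holds among tokenwise schemes and among non-adaptive schemes. If $k=o(R^2/\ln^2R)$, it holds among all schemes.*

A weaker bound covers fitted indexes at arbitrarily large budgets.

**Theorem 3.** *Under (1), every non-adaptive $(b,k)$-scheme has error at least $\Gamma^{-o(1)}\min\{1,\Gamma/k\}$.*

Doubling $b$ replaces $\Gamma$ by $\sqrt\Gamma$, and $\mathcal E(\sqrt\Gamma,k)\le\min\{1,\Gamma/k\}$. So Coded SSA with $2b$ bits matches every non-adaptive $b$-bit scheme at every budget, up to $\Gamma^{o(1)}$.

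**Remark 1.** The hard caches in Theorem 2 have about $\Gamma\max\{k,\Gamma\}$ tokens. For $k\le\Gamma^3$, one token carries almost all the attention, and the error comes from missing it. For larger $k$, about $k/\Gamma^3$ tokens share the attention.

**Remark 2.** Two cases remain open. For fitted indexes, non-adaptive reads and very large $k$, our bounds place the coefficient of $1/k$ between $\Gamma$ and $\Gamma^2$. For fitted indexes with more adaptive reads than (b) allows, we have no matching bound. Hellman's method [21] shows that this combination is powerful for exact-match lookup.

**Verified generation:** Theorem 1 fixes the input before the code is drawn. During generation, later inputs depend on earlier outputs. Consider $T$ calls. Before each one, an environment appends KV pairs and chooses a query, within the same norm bounds. It may use its own randomness and the earlier outputs. For $\varepsilon,\delta\in(0,1)$, set

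$$
m=\Big\lceil\frac8{\varepsilon^2}\ln\frac{4T}\delta\Big\rceil,\qquad \Delta=2\sqrt{\ln\Gamma_c\cdot\ln(2mT/\delta)} .
$$

Replace stage (iii) by the following. Draw $J\sim\tilde a$, read token $J$, and accept it with probability $\min\{1,e^{s_J-\tilde s_J-\Delta}\}$. After $m$ acceptances, return the mean of the accepted values.

**Theorem 4.** *For every such environment, there is an event $\mathcal F$ of probability at least $1-\delta$ on which all $T$ outputs satisfy $\|\hat{\mathbf o}-\mathbf o\|\le\varepsilon$. Each call satisfies $\mathbb E[\text{reads}\cdot\mathbf 1_{\mathcal F}]\le me^{\Delta}\Gamma_c$.*

Under (1), with $c$ as above and $\ln(T/(\varepsilon\delta))=o(G)$, this bound is $\Gamma^{1+o(1)}$. That is the threshold below which even a single call has constant error.

### 4.3 Kernel Design

Independent tables for every token would make scoring expensive. Instead, keep $Q$ independent tables per section. Let each token use a uniformly random one in each section, chosen independently from the shared randomness.

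A query then builds its lookup tables in $O(LQ2^cd)$ time and scores each token with $L$ lookups. This is the access pattern of the product-quantization scan in [1].

**Proposition 1.** *If $Q\ge4$ and $\sqrt Q\ln\Gamma_c\le L$, this variant satisfies Theorem 1 with $\Gamma_c^{1+2/\sqrt Q}$ in place of $\Gamma_c$.*

Under (1), letting $c$ and $Q$ grow slowly therefore attains the optimal curve in polynomial time. We have not implemented or benchmarked this design.

## 5 Conclusion

The worst-case gap between sparse and dense attention is governed by $\Gamma=\exp(R^2/(4b\ln2))$. Vanishing error requires about $\Gamma$ reads, and the Monte Carlo rate begins at about $\Gamma^3$ reads. Within the scope of Theorem 2, no quantizer, sampler or adaptive strategy improves on SSA with a random code by more than $\Gamma^{o(1)}$. The cases in Remark 2, and the curve when $b$ is proportional to $d$, remain open.

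## A Appendix

### A.1 Proof of Lemma 1

The choice $j_{i,l}$ depends only on the components of the table along $\bar{\mathbf k}_i$. Hence

$$
\langle\mathbf g_{i,l,j_{i,l}},\bar{\mathbf q}\rangle=s_iU+\sqrt{\|\mathbf q\|^2-s_i^2}\;Z,
$$

where $U$ is a maximum of $2^c$ standard normals and $Z$ is an independent standard normal. The maximum is 1-Lipschitz, so Gaussian concentration [22] gives $\mathbb Ee^{x(U-\mu_c)}\le e^{x^2/2}$.

Thus $\xi_i$ is a sum of $L$ independent section errors, each with moment generating function at most $\exp(x^2R^2/(2L^2\mu_c^2))=\Gamma_c^{x^2/L}$. Different tokens use independent tables. ∎

### A.2 Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* Assume $k<N$. The budget equation gives $\lambda\ge k$. For $i\in\mathcal R$ we have $mp_i=\lambda\tilde a_i<1$, and therefore

$$
(1-e^{-1})\lambda\tilde a_i\le1-e^{-mp_i}\le\pi_i\le\lambda\tilde a_i .
$$

Split $\mathcal R$ into $\mathcal B=\{i\in\mathcal R:a_i>\lambda\tilde a_i\}$ and $\mathcal L=\mathcal R\setminus\mathcal B$. Put

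$$
A=\sum_{\mathcal B}a_i,\quad V=\sum_{\mathcal L}\frac{a_i^2}{\lambda\tilde a_i},\quad \mathbf E=\sum_{\mathcal L}\Big(\frac{Z_i}{\pi_i}-1\Big)a_i\mathbf v_i,\quad D=\sum_{\mathcal L}\Big(\frac{Z_i}{\pi_i}-1\Big)a_i .
$$

Both $\mathbf E$ and $D$ are centered functions of the $m$ independent draws. Deleting a draw $J$ changes either one by at most $\mathbf 1\{J\in\mathcal L\}a_J/\pi_J$. The Efron–Stein inequality [22] bounds the variance by the sum of the expected squared changes, so

$$
\max\{\mathbb E\|\mathbf E\|^2,\mathbb ED^2\}\le m\sum_{\mathcal L}\frac{p_ia_i^2}{\pi_i^2}\le2.6\,V .
$$

Some token of $\mathcal B$ is read with probability at most $A$. The squared error is always at most $4$. If no token of $\mathcal B$ is read, then

$$
0=\sum_i\frac{Z_i}{\pi_i}a_i(\mathbf v_i-\hat{\mathbf o})=\mathbf o-\hat{\mathbf o}+\mathbf E-D\hat{\mathbf o}-\sum_{\mathcal B}a_i(\mathbf v_i-\hat{\mathbf o}),
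$$

so $\|\hat{\mathbf o}-\mathbf o\|\le\|\mathbf E\|+|D|+2A$. Consequently,

$$
\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le4A+3(5.2V+4A^2)\le16(A+V).
$$

Finally, $A+V=\sum_{\mathcal R}a_i\min\{1,a_i/(\lambda\tilde a_i)\}$ and $\lambda\ge k$. ∎

*Proof of Theorem 1.* Fix $\theta\in[0,1]$. We have

$$
a_i/\tilde a_i=a_i+e^{-\xi_i}W_i,\qquad W_i=\sum_{j\ne i}a_je^{\xi_j}.
$$

Lemma 1 and Jensen's inequality give

$$
\mathbb E\big[e^{-\theta\xi_i}W_i^\theta\big]\le\Gamma_c^{\theta^2+\theta}. \tag{2}
$$

By subadditivity of $x^\theta$, it follows that $\mathbb E(a_i/\tilde a_i)^\theta\le2\Gamma_c^{\theta+\theta^2}$. Use $\min\{1,x\}\le x^\theta$ in Lemma 2 and minimize over $\theta$. ∎

### A.3 A Curvature Inequality

Call $(X,Y)$ an *$r$-correlated pair* if $X,Y$ are jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbb EXY^\top=rI$. A function $P:(-1,1)\to[0,1]$ has *weight $e^B$* if

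$$
P(r)=e^B\,\mathbb E[f_\tau(X)g_\tau(Y)].
$$

Here $(X,Y)$ is $r$-correlated, $\tau$ is an independent random variable whose law does not depend on $r$, and $f_\tau,g_\tau$ take values in $[0,1]$. Rescaling $f_\tau$ shows that $B$ may always be increased.

**Lemma 3.** *Let $P\not\equiv0$ have weight $e^B$. Then $H=B-\ln P$ satisfies*

$$
|H'(r)|\le\frac{H(r)}{1-|r|},\qquad H''(r)\le\frac{2H(r)}{(1-|r|)^2}. \tag{3}
$$

*Moreover, let $r,r_*\in[0,\varrho]$ with $\varrho\le1/4$, and let $\gamma\in(0,1]$. If $P(r_*)\ge\alpha>0$, then*

$$
P(r)\ge\alpha^{1+1/\gamma}\exp\Big(-(1+\gamma)\frac{B+\ln(1/\alpha)}{(1-2\varrho)^3}(r-r_*)^2\Big). \tag{4}
$$

*Proof.* **One product at zero correlation.** Let $p(r)=\mathbb Ef(X)g(Y)$, where neither factor vanishes almost everywhere, and let $h=-\ln p$. The log-density of an $r$-correlated pair relative to an independent pair is

$$
r\langle x,y\rangle+\tfrac{r^2}2\big(d-\|x\|^2-\|y\|^2\big)+O(r^3).
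$$

Derivatives of the Gaussian density have integrable bounds, locally uniformly in $r$. This justifies differentiation here and in the mixtures below.

Let $\tilde X,\tilde Y$ be independent, with densities proportional to $f$ and $g$ relative to the standard Gaussian. Write $\Sigma_f,\Sigma_g$ for their covariances. Then

$$
-h'(0)=\langle\mathbb E\tilde X,\mathbb E\tilde Y\rangle,\qquad -h''(0)=\operatorname{Var}\langle\tilde X,\tilde Y\rangle+d-\mathbb E\|\tilde X\|^2-\mathbb E\|\tilde Y\|^2 .
$$

Put $D_f=\frac12(\mathbb E\|\tilde X\|^2-d-\ln\det\Sigma_f)$, and define $D_g$ likewise. Gaussians maximize entropy for a given covariance, so $D_f$ is at most the relative entropy of $\tilde X$ with respect to the standard Gaussian. Since $f\le1$, that relative entropy is at most $-\ln\mathbb Ef(X)$. Hence $D_f+D_g\le h(0)$.

Apply $x\ge1+\ln x$ to the eigenvalues of $\Sigma_f$, $\Sigma_g$ and $\Sigma_f\Sigma_g$. This gives $\|\mathbb E\tilde X\|^2\le2D_f$, $\|\mathbb E\tilde Y\|^2\le2D_g$, and

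$$
\operatorname{Var}\langle\tilde X,\tilde Y\rangle\ge\operatorname{tr}(\Sigma_f\Sigma_g)\ge d+\ln\det\Sigma_f+\ln\det\Sigma_g .
$$

Therefore

$$
|h'(0)|\le h(0),\qquad h''(0)\le2(D_f+D_g)\le2h(0). \tag{5}
$$

**Mixtures and general correlation.** Replacing $g_\tau(y)$ by $g_\tau(-y)$ if necessary, assume $r\ge0$. Write

$$
X=\sqrt r\,W+\sqrt{1-r}\,X',\qquad Y=\sqrt r\,W+\sqrt{1-r}\,Y',
$$

where $(X',Y')$ is $x$-correlated and $W$ is an independent standard Gaussian vector. Then $(X,Y)$ has correlation $r+(1-r)x$. Conditioning on $\omega=(\tau,W)$ gives

$$
e^{-H(r+(1-r)x)}=\mathbb E_\omega\,p_\omega(x),
$$

where each nonzero $p_\omega=e^{-h_\omega}$ is of the form just treated.

Let $\tilde{\mathbb E}$ denote expectation under the law of $\omega$ reweighted by $p_\omega(0)$. Differentiating at $x=0$,

$$
(1-r)H'(r)=\tilde{\mathbb E}h'_\omega(0),\qquad(1-r)^2H''(r)=\tilde{\mathbb E}h''_\omega(0)-\widetilde{\operatorname{Var}}\,h'_\omega(0).
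$$

Convexity of $p\ln p$ gives $\tilde{\mathbb E}h_\omega(0)\le H(r)$. Now (5) implies (3).

**Proof of (4).** Let $r'=r_*-\gamma(r-r_*)$ and $B'=(B+\ln(1/\alpha))/(1-2\varrho)^3$. Every $x$ between $r$ and $r'$ has $|x|\le2\varrho$ and $|x-r_*|\le\varrho$. The first inequality in (3) gives

$$
H(x)\le H(r_*)e^{\varrho/(1-2\varrho)}\le H(r_*)/(1-2\varrho).
$$

By the second, $\ln P(x)+B'(x-r_*)^2$ is convex on this interval. Since $r_*=(\gamma r+r')/(1+\gamma)$ and $P(r')\le1$,

$$
(1+\gamma)\ln\alpha\le\gamma\ln P(r)+\gamma(1+\gamma)B'(r-r_*)^2 .
$$

This rearranges to (4). ∎

### A.4 The Probability of Missing a Correlated Key

In the *search game* with correlation $r$, the rows $X_1,\dots,X_N$ are independent standard Gaussian vectors and $I$ is uniform on $[N]$. The query is $Y=rX_I+\sqrt{1-r^2}Z$, for an independent standard Gaussian $Z$. A deterministic decoder sees $Y$ and an index $M=M(X)$, and reads at most $k$ rows. We write $\Pr_r$ for this law. The index map and decoder stay fixed as $r$ varies.

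**Lemma 4.** *Fix $\eta\in(0,1)$. Consider a sequence of search games and numbers $0\le r_*\le r_1\to0$ such that*

$$
\beta r_*^2\to\infty,\qquad k/N\le e^{-(1+\eta)\beta r_*^2}.
$$

*Assume one of the following.*

*(a) $M=(M_1(X_1),\dots,M_N(X_N))$, and each $M_i$ takes at most $e^\beta$ values.*

*(b) $M$ takes at most $e^{N\beta'}$ values, where $\beta'=(1+o(1))\beta$. The decoder is $\ell$-adaptive, with $1\le\ell\le k$ and $\ell\ln N=o(\beta)$.*

*Then there is $\kappa_\eta>0$ such that eventually, uniformly over indexes and decoders,*

$$
\Pr\nolimits_{r_1}[I\text{ is not read}]\ge\kappa_\eta\,e^{-(1+\eta)\beta(r_1-r_*)^2}.
$$

*Proof.* Set $\gamma=\eta/10$. We will construct events Found and Lost, where Lost implies that $I$ is not read, with three properties.

1. $\Pr_r[\text{Found}]+\Pr_r[\text{Lost}]\ge2\alpha$ for all $r$, where $\alpha=\gamma/10$.
2. $\Pr_0[\text{Found}]=O(k/(\gamma N))$.
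3. Both probabilities, as functions of $r$, have weight $e^{(1+2\gamma)\beta}$.

These properties suffice. If $\Pr_{r_*}[\text{Found}]\ge\alpha$, then (4) eventually gives

$$
\Pr\nolimits_0[\text{Found}]\ge\alpha^{1+1/\gamma}e^{-(1+\eta/2)\beta r_*^2},
$$

which contradicts property 2. Hence $\Pr_{r_*}[\text{Lost}]\ge\alpha$, and (4) with $r=r_1$ proves the lemma.

**Case (a).** Let Found be the event that $I$ is read, and let Lost be its complement. Property 1 is immediate. At $r=0$, the position $I$ is independent of $(X,Y)$, which gives property 2.

Until it requests row $I$, the decoder depends on $X_I$ only through $M_I(X_I)$. Given $I$, the other rows and this code, each event therefore depends only on $Y$. Summing over the at most $e^\beta$ codes gives property 3.

**Case (b), Step 1: exposed rows.** A joint index can reveal much more about one row after other rows have been read. We show that a constant fraction of the rows largely escape this effect.

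For an index value $\mu$, let $w_\mu(x_S)=\Pr[M=\mu\mid X_S=x_S]$, defined by integrating out the remaining rows. For $|S|\le\ell$ and $i\notin S$, put

$$
\phi_\mu(i,S)=\frac{w_\mu(X_{S\cup\{i\}})}{w_\mu(X_S)},
$$

with value $0$ when the denominator vanishes. Its integral over $X_i$ is at most $1$. Say that $S$ *exposes* $i$ if

$$
\phi_M(i,S)>e^\vartheta,\qquad\vartheta=(1+\gamma)\beta'+(\ell+1)\ln(N+1).
$$

Call a list $(i_1,S_1),\dots,(i_h,S_h)$ *triangular* if, for every $j$,

$$
i_j\notin S_1\cup\dots\cup S_j\cup\{i_1,\dots,i_{j-1}\}.
$$

For fixed $\mu$ and a fixed triangular list, integrating over $X_{i_h},\dots,X_{i_1}$ in this order gives $\mathbb E\prod_j\phi_\mu(i_j,S_j)\le1$.

Take $h=\lceil N/(1+\gamma/2)\rceil$. By Markov's inequality and a union bound, a triangular list of $h$ exposures exists with probability at most

$$
e^{N\beta'}(N+1)^{(\ell+1)h}e^{-\vartheta h}=e^{N\beta'-(1+\gamma)\beta'h}=o(1).
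$$

If one exists, set $\mathcal T=[N]$. Otherwise, let $u=\lceil8\ell/\gamma\rceil$ and build $\mathcal T$ greedily from the empty set, breaking ties by a fixed order. Suppose some $S$ with $|S|\le\ell$ has at least $u$ rows outside $S\cup\mathcal T$ that are exposed by subsets of $S$. Add these rows and $S$ to $\mathcal T$, and repeat.

The exposed rows added, with their witnessing subsets, form a triangular list. So there are fewer than $h$ of them, and

$$
|\mathcal T|\le(h-1)(1+\ell/u)\le(1-\gamma/4)N .
$$

In either case $\mathcal T$ depends only on $X$ and satisfies:

> $(\ast)$ For every $S$ with $|S|\le\ell$, fewer than $u$ rows outside $S\cup\mathcal T$ are exposed by subsets of $S$.

Let $\mathcal G$ be the event that $I\notin\mathcal T$ and $\emptyset$ does not expose $I$. It depends only on $(X,I)$, so its probability does not depend on $r$. This probability is at least $\gamma/4-u/N-o(1)$, which is eventually at least $2\alpha$.

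**Step 2: the two events.** Add dummy reads so that exactly $\ell$ distinct rows $j_1,\dots,j_\ell$ precede the final batch. There are now at most $2k$ reads. Write $S_\nu=\{j_1,\dots,j_\nu\}$.

On $\mathcal G$, let $\nu\le\ell$ be the largest number such that $I\notin S_\nu$ and none of $S_0,\dots,S_\nu$ exposes $I$. Define a label $z$ as follows. If $\nu<\ell$, let $z=j_{\nu+1}$. If $\nu=\ell$, let $z$ be "yes" or "no" according to whether the final batch contains $I$. Set

$$
\text{Lost}=\mathcal G\cap\{\nu=\ell,\ z=\text{no}\},\qquad\text{Found}=\mathcal G\setminus\text{Lost}.
$$

Property 1 holds. On Found, either $I$ is read, or $I$ lies outside $S_\ell\cup\mathcal T$ and is exposed by a subset of $S_\ell$. By $(\ast)$, this confines $I$ to at most $2k+u$ positions determined by $(X,Y)$. Property 2 follows.

**Step 3: their weight.** Fix $i$, an index value $\mu$, an ordered prefix $S$ not containing $i$, and a label $z$. Condition on $I=i$ and $X_S=x_S$. Consider the event that $\mathcal G$ holds, $M=\mu$, the prefix $(j_1,\dots,j_\nu)$ equals $S$, and the label is $z$. It is the intersection of two conditions.

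- *A condition on $Y$.* Given the index $\mu$ and the answers $x_S$, the decoder requests $S$ in order and then acts as $z$ specifies.
- *A condition on $X$.* We have $M(X)=\mu$ and $i\notin\mathcal T$, and no prefix of $S$ exposes $i$. If $|S|<\ell$, then also $z=i$ or $S\cup\{z\}$ exposes $i$.

Let $g(Y)$ indicate the first condition. Let $F(x)$ be the probability of the second, given $X_S=x_S$ and $X_i=x$. The other rows are independent of $(X_i,Y)$, so the event has conditional probability $\mathbb EF(X_i)g(Y)$.

The second condition requires that $M=\mu$ and that $S$ does not expose $i$. Hence $F\le e^\vartheta w_\mu(x_S)$ almost everywhere.

There are at most $(N+1)^{\ell+1}$ pairs $(S,z)$. Draw $\tau$ by choosing $i$ and $(S,z)$ uniformly, $x_S$ from the Gaussian law, and $\mu$ with probability $w_\mu(x_S)$. Set $g_\tau=g$ and $f_\tau=F/(e^\vartheta w_\mu(x_S))$. Set $f_\tau=0$ for choices that do not contribute to the event in question. This represents each of Found and Lost with weight

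$$
e^\vartheta(N+1)^{\ell+1}=e^{(1+\gamma+o(1))\beta},
$$

which proves property 3. ∎

### A.5 Proof of Theorem 2

**Parameters.** Fix $\eta\in(0,1/10]$ and set

$$
n=\lceil k/\Gamma^3\rceil,\qquad y=\big(\ln(k/n)-G+3\eta G\big)_+,\qquad t=2G+y,\qquad\rho=t/R,
$$

$$
N_0=\lceil ne^{t-\eta G}\rceil,\qquad N=N_0+n-1 .
$$

Then $t\le5G$, $\rho\to0$, $N/N_0\to1$, and

$$
k/N_0\le\Gamma^{-(1+2\eta)}. \tag{6}
$$

In case (b), replace $\ell$ by $\min\{\ell,k\}$, which preserves the hypotheses. Then $n\le\ell$, so $n\rho^2=O(\ell G/b)\to0$. Also $\ell\ln N_0=O(\ell(G+\ln b))=o(b)$.

**The random cache.** Let $C\subseteq[N]$ be a uniformly random set of size $n$. Let $Z,Z_1,\dots,Z_N$ be independent standard Gaussian vectors.

- In case (a), put $Y=Z$. Let $X_j=\rho Y+\sqrt{1-\rho^2}Z_j$ for $j\in C$, and $X_j=Z_j$ otherwise.
- In case (b), put $X_j=Z_j$ for all $j$, and $Y=\rho\sum_{j\in C}X_j+\sqrt{1-n\rho^2}\,Z$.

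In both cases $(X_j,Y)$ is $\rho$-correlated for $j\in C$ and independent otherwise. Set $\mathbf k_j=X_j/\|X_j\|$ and $\mathbf q=RY/\|Y\|$. Let the values be $\pm\mathbf e_1$, with independent uniform signs.

Given the keys, the query, the scheme's randomness and everything read, the unread signs are still independent and uniform. With $I$ uniform on $C$, this gives

$$
\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\ge\mathbb E\sum_{j\text{ unread}}a_j^2\ge n\,\mathbb E\big[a_I^2\,\mathbf 1\{I\text{ unread}\}\big]. \tag{7}
$$

**Reduction to the search game.** Condition on the scheme's randomness, the values, $C'=C\setminus\{I\}$ and $(Z_j)_{j\in C'}$. The position $I$ is then uniform among the other $N_0$ rows.

In case (a), these rows and $Y$ form a search game with correlation $\rho$. The decoder can compute the rows in $C'$, and their codes, from $Y$. Put $\zeta=1$.

In case (b), put $\zeta=\sqrt{1-(n-1)\rho^2}$, which tends to $1$. The remaining rows and the query $(Y-\rho\sum_{j\in C'}X_j)/\zeta$ form a search game with correlation $\rho/\zeta$. Its index takes at most $e^{N\beta}$ values.

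In either case, take $r_1=\rho/\zeta$ and $r_*=2G/(\zeta R)$. Then

$$
\beta r_*^2=G/\zeta^2,\qquad\beta(r_1-r_*)^2=y^2/(4G\zeta^2).
$$

By (6), Lemma 4 applies. Averaging over the conditioning, we eventually have

$$
\Pr[I\text{ unread}]\ge\kappa_\eta\,e^{-(1+2\eta)y^2/(4G)}. \tag{8}
$$

**The weight of the missed token.** For an $r$-correlated pair, apply Bernstein's inequality to $\langle X,Y\rangle$, $\|X\|^2$ and $\|Y\|^2$. This gives

$$
\Pr\big[|\cos(X,Y)-r|>x\big]\le C_0e^{-dx^2/C_0}
$$

for all $x>0$, with an absolute constant $C_0$.

Condition on $C$ and $I$. For each fixed $p\ge1$, it follows that $\exp|s_j-t\mathbf 1\{j\in C\}|$ has $L^p$ norm $\exp(O(1+pR^2/d))$. This is $\Gamma^{o(1)}$, because $R^2/d=4G\beta/d=o(G)$. Since $1/a_I-1=\sum_{j\ne I}e^{s_j-s_I}$, the Minkowski and Cauchy–Schwarz inequalities yield

$$
\|1/a_I-1\|_{L^p}\le\Gamma^{o(1)}\big(n-1+2n\Gamma^{-\eta}\big). \tag{9}
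$$

By Hölder's inequality,

$$
\mathbb E\big[a_I^2\mathbf 1\{I\text{ unread}\}\big]\ge\frac{\Pr[I\text{ unread}]^{1+\eta}}{\|1/a_I\|^2_{L^{2/\eta}}} .
$$

Combining this with (7)–(9), the error is at least

$$
\Gamma^{-O(\eta)-o(1)}\cdot\frac1n\exp\Big(-\frac{(\ln(k/n)-G)_+^2}{4G}\Big).
$$

If $k\le\Gamma^3$, then $n=1$ and the second factor equals $\mathcal E(\Gamma,k)$. Otherwise $k/\Gamma^3\le n\le2k/\Gamma^3$, and that factor is at least $\Gamma^2/(2k)$. Since $\eta$ is arbitrary, the first claim follows.

If $k\le\Gamma^{1-3\eta}$, then $n=1$ and $y=0$. By (9), $a_I\to1$ in probability. Then (7) and (8) give error at least $\kappa_\eta-o(1)$, which proves the second claim. ∎

### A.6 Proof of Corollary 1

Let $b_*=R^2/(4\ln2\,\ln k)$ and fix $\eta\in(0,1)$. Condition (1) holds whenever $b=\Theta(b_*)$.

For $b=\lceil(1+\eta)b_*\rceil$, we have $k\ge\Gamma^{1+\eta}$. Theorem 1 then gives error $k^{-\Omega(\eta^2)}$, which is eventually below $\varepsilon^2$.

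For $b=\lfloor(1-\eta)b_*\rfloor$, we have $k\le\Gamma^{1-\eta}$, and Theorem 2 bounds the error away from zero. For the three classes, use (a), then (b) with $\ell=1$, then (b) with $\ell=k$. The last choice is valid because $k(G+\ln b)=O(k\ln R)=o(b)$. Shorter indexes can be padded to this length. ∎

### A.7 Proof of Theorem 3

Fix $\eta\in(0,1/2)$ and set

$$
D=\lfloor\beta/G\rfloor,\qquad t=R/\sqrt D,\qquad A=\lfloor e^{(1-\eta)t}\rfloor,\qquad n=\lceil k\Gamma^{1+\eta}/A\rceil,\qquad N=nA .
$$

Then $D\to\infty$ and $t=(2+o(1))G$. Take $D$ disjoint blocks of $d'=\lfloor d/D\rfloor=\omega(G)$ coordinates. There are unit vectors $\mathbf z_1,\dots,\mathbf z_A\in\mathbb R^{d'}$ with pairwise inner products at most $\eta$. Indeed, normalized random sign vectors fail this with probability at most $A^2e^{-\eta^2d'/2}<1$.

Give token $i$ independent uniform labels $x_{i1},\dots,x_{iD}\in[A]$. Its key equals $\mathbf z_{x_{ij}}/\sqrt D$ in block $j$. The query equals $R\mathbf z_x$ in block $j$ and zero elsewhere, for uniform $(j,x)$. Thus $s_i=t$ if $x_{ij}=x$, and $s_i\le\eta t$ otherwise. The values are $\pm\mathbf e_1$ with independent uniform signs.

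Fix the scheme's randomness, and let $S(M,j,x)$ be its read set. Choose $i$ uniformly. Let $\mathbb P_0$ be the resulting law, and let $\mathbb P_1$ be this law conditioned on $x=x_{ij}$.

The labels are independent, so their mutual informations with $M$ sum to at most $N\beta$. The relative entropy between the laws of $(i,j,x,M)$ under $\mathbb P_1$ and $\mathbb P_0$ is the average of these mutual informations. It is therefore at most $\beta/D=(1+o(1))G$. Also $\mathbb P_0[i\in S]\le k/N\le\Gamma^{-1-\eta}$. Data processing gives

$$
\mathbb P_1[i\in S]\,(1+\eta)G\le(1+o(1))G+\ln2,
$$

so eventually $\mathbb P_1[i\notin S]\ge\eta/2$.

Next, $\mathbb E_1[1/a_i]\le1+N/A+Ne^{-(1-\eta)t}\le3n$. By Markov's inequality, $a_i\ge\eta/(12n)$ except with $\mathbb P_1$-probability at most $\eta/4$. As in (7), the error is at least

$$
\frac NA\,\mathbb E_1\big[a_i^2\mathbf 1\{i\notin S\}\big]\ge\frac{\eta^3}{576\,n}\ge\Gamma^{-O(\eta)-o(1)}\min\{1,\Gamma/k\}.
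$$

Since $\eta$ is arbitrary, the theorem follows. ∎

### A.8 Proof of Theorem 4

In a given call, write

$$
W=\sum_ia_ie^{\xi_i},\qquad\chi_i=\min\{1,e^{\xi_i+\Delta}\},\qquad\bar\chi=\sum_ia_i\chi_i .
$$

One trial draws and accepts $i$ with probability $a_i\chi_i/(e^\Delta W)$. Given the tables and the past, the next accepted token therefore has law $a_i\chi_i/\bar\chi$. It is independent of the number of trials, whose mean is $e^\Delta W/\bar\chi$.

We can generate this token in another way. Draw $J\sim a$ and toss a coin with success probability $\chi_J$. On success use $J$, and on failure draw afresh from the accepted law. Define an *ideal run* that tosses the same coins but always uses $J$. Couple the two runs so that they agree until a coin fails.

In the ideal run, the keys, queries and sampled positions are independent of the tables. Lemma 1 therefore applies conditionally on them. A coin can fail only if $\xi_J<-\Delta$. By Chernoff's bound, this has probability at most $\exp(-\Delta^2/(4\ln\Gamma_c))=\delta/(2mT)$. So all coins succeed with probability at least $1-\delta/2$.

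Pinelis's inequality [23, Theorem 3.5] states that a sum of $m$ independent centered vectors of norm at most $2$ has norm at least $m\varepsilon$ with probability at most $2e^{-m\varepsilon^2/8}$. Applying it in each call, all ideal outputs are $\varepsilon$-accurate with probability at least $1-\delta/2$. Let $\mathcal F$ be the intersection of these two events.

Finally, count the trials for one acceptance only on the event that its coin and all earlier coins succeed. Its own coin succeeds with conditional probability $\bar\chi$. The expected count is thus at most $\mathbb E[e^\Delta W]$, evaluated in the ideal run, which is at most $e^\Delta\Gamma_c$. Sum over the $m$ acceptances. ∎

### A.9 Proof of Proposition 1

The proof of Theorem 1 used independence between tokens only in (2), so it suffices to replace that bound. Put $p=\sqrt Q\ge2$ and $v=(\ln\Gamma_c)/L$, so that $pv\le1$.

Let $\mathcal A$ record which tables token $i$ uses, together with their contents. For $j\ne i$, let $\xi'_{jl}$ be the section error that key $j$ would have under token $i$'s table in section $l$. By Section A.1,

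$$
\mathbb E[e^{\xi_j}\mid\mathcal A]\le\prod_{l=1}^L\Big(\big(1-\tfrac1Q\big)e^v+\tfrac1Qe^{\xi'_{jl}}\Big).
$$

The factors are independent. Each has $L^p$ norm at most $(1-1/Q)e^v+e^{pv}/Q\le e^{v(1+2/p)}$. Hence $U=\mathbb E[W_i\mid\mathcal A]$ satisfies $\|U\|_{L^p}\le\Gamma_c^{1+2/p}$.

Since $\xi_i$ is determined by $\mathcal A$, the Jensen and Hölder inequalities give

$$
\mathbb E\big[e^{-\theta\xi_i}W_i^\theta\big]\le\|e^{-\theta\xi_i}\|_{L^{p/(p-1)}}\,\|U\|_{L^p}^\theta\le\Gamma_c^{(\theta+\theta^2)(1+2/p)} .
$$

This is (2) with $\Gamma_c^{1+2/\sqrt Q}$ in place of $\Gamma_c$. ∎
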